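# Necessary and Sufficient Conditions of Leitmann-Stalford Type for Maximization Control Problems with Complementary State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted control problems with bounded Lipschitz data on an invariant box, whose trajectories separate at a rate smaller than the discount rate. Our main result assumes that the maximized Hamiltonian satisfies sign conditions expressing complementarity of the $n$ state variables. The Leitmann-Stalford sufficiency condition then becomes also *necessary* for global optimality, once each adjoint variable is allowed to depend on its own state variable. The non-concavity of the Hamiltonian may be arbitrarily large. If, in addition, the Hamiltonian can be maximized pointwise, a globally $\varepsilon$-optimal control can be found in a number of operations polynomial in $n$, $1/\varepsilon$ and the bounds on the data. We also prove a converse for concave scalar subsystems linked by a fixed indecomposable $C^2$ payoff. The condition is exact for all such subsystems if and only if the linking payoff is concave, or supermodular up to changes of sign. The results are applied to a Stackelberg game with many capital goods.

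**Keywords:** optimal control, global optimality conditions, non-concave Hamiltonian, supermodularity, Skiba points, Stackelberg equilibrium

## 1 Introduction

The classical way to prove that a Pontryagin extremal is optimal is to check concavity of the Hamiltonian (Mangasarian [1]) or of the maximized Hamiltonian (Arrow, see [2]). Both tests are special cases of the theorem of Leitmann and Stalford [3], which uses a verification function affine in the state. Quadratic verification functions give further sufficient conditions, see Sorger [4].

Feichtinger, Novak and Veliov [5] showed that an integral form of the Leitmann-Stalford condition applies even to Hamiltonians that are convex in the state. They require the convexity to be small relative to the dissipativity of the dynamics and the concavity in the control. Models with strong increasing returns, where several long-run outcomes compete (Skiba [6]), typically violate such a bound. One may then resort to general verification functions (Krotov [7]), which leave no duality gap (Vinter [8]). These, however, depend on all $n$ state variables jointly, and finding one is in general as hard as solving the Hamilton-Jacobi-Bellman equation.

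We show that for a large class of problems a much smaller step beyond [3] is enough: it suffices to replace each shadow price $\lambda_i(t)$ by a schedule $\lambda_i(t,x_i)$. Under the standing assumptions of Section 2, the resulting condition characterizes global optimality whenever the state variables are *complementary*. Like Arrow's condition, complementarity is a property of the maximized Hamiltonian alone. It prescribes signs of derivatives and does not restrict their size. It also leads to a polynomial method of global solution. Finally, for a natural class of coupled problems, concavity and complementarity turn out to be the only two cases in which such schedules always exist.

Several ideas used below come from elsewhere. Supermodularity is a standard tool for proving monotonicity of optimal decisions (Topkis [9], Amir [10]). Its static duality theory rests on the inequality of Lorentz [11] and the greedy construction of Edmonds [12], extended to continuous domains by Bach [13]. The closest antecedents of our results concern finitely many decision variables. For these, supermodular maximization is polynomial [13, 14], and it is known when the basic linear relaxation is exact [15]. This theory can be used for a control problem if a discretization of it is supermodular on a lattice of decisions. Our hypothesis involves no order on the controls, and the trajectories need not form a lattice.

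In dynamic optimization, separable and other structured functions have been used to bound or approximate value functions [16, 17, 18]. Separable Lyapunov functions for monotone systems are studied in [19]. We are not aware of an earlier theorem giving exact separable verification functions for non-concave problems with coupled nonlinear dynamics.

Section 2 formulates the separable condition. Section 3 proves its necessity, which is the main result. Section 4 deals with computation and Section 5 with the converse. In Section 6 we return to the Stackelberg game of [5].

## 2 The Leitmann-Stalford condition in separable form

We study the problem

$$\max\; J(u)=\int_0^\infty e^{-rt}g_0(t,x(t),u(t))\,dt, \tag{1}$$

subject to

$$\dot x(t)=g(t,x(t),u(t)),\qquad x(0)=x^0\in X,\qquad u(t)\in U. \tag{2}$$

Here $r>0$, $U$ is a compact metric space, all measurable controls are admissible, and $X=[0,1]^n$ (any box can be rescaled to this one). The following is assumed throughout.

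**(A1)** The functions $g_0$ and $g=(g_1,\dots,g_n)$ are continuous on $[0,\infty)\times X\times U$, bounded by $L\ge 1$, and $L$-Lipschitz in $(t,x)$. For $i=1,\dots,n$ we have $g_i\ge0$ if $x_i=0$ and $g_i\le 0$ if $x_i=1$, so that $X$ is invariant.

**(A2)** There is $\delta>-r$ such that any two trajectories with the same control satisfy $|x(t)-y(t)|\le Le^{-\delta(t-s)}|x(s)-y(s)|$ for $t\ge s$.

Assumption (A2) is weaker than the dissipativity required in [5]. Put

$$H(t,x,u,p)=g_0(t,x,u)+\langle p,g(t,x,u)\rangle,\qquad \mathcal H(t,x,p)=\max_{u\in U}H(t,x,u,p).$$

The function $\mathcal H$ is convex and $L$-Lipschitz in $p$, and $L(1+|p|)$-Lipschitz in $(t,x)$. Let $V(t,x)$ be the optimal value for initial time $t$ and state $x$, discounted to time $t$. By (A1), (A2) and the dynamic programming principle, $V$ is bounded and Lipschitz, and $\partial_tV-rV+\mathcal H(t,x,\nabla V)=0$ almost everywhere (see [20]). The gradient is always taken in $x$.

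**Definition 1.** A *separable certificate* is a bounded function $S(t,x)=\sum_{i=1}^nS_i(t,x_i)$ on $[0,\infty)\times X$, right-continuous in $t$ and uniformly Lipschitz in $x$, such that

$$\partial_tS-rS+\mathcal H(t,x,\nabla S)\le0 \tag{3}$$

in the sense of distributions on $(0,\infty)\times\operatorname{int}X$. It is *exact at* $x^0$ if $S(0,x^0)=V(0,x^0)$.

If $S$ is also Lipschitz in $t$, then (3) is an inequality almost everywhere. For $S=c(t)+\langle\lambda(t),x\rangle$, inequality (3) with equality along a pair $(u^*,x^*)$ is the pointwise Leitmann-Stalford condition

$$H(t,x^*,u^*,\lambda)-H(t,x,u,\lambda)+\langle\dot\lambda-r\lambda,\,x^*-x\rangle\ge0,\qquad x\in X,\ u\in U. \tag{4}$$

In general the role of the $i$-th adjoint variable is played by $\lambda_i(t,x_i)=\partial S_i/\partial x_i$.

**Theorem 1.** *Let $S$ be a separable certificate. Along every trajectory, starting at any time $t_0\ge 0$, the function*

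$$t\mapsto e^{-rt}S(t,x(t))+\int_{t_0}^te^{-rs}g_0(s,x(s),u(s))\,ds \tag{5}$$

*is nonincreasing. Hence $S\ge V$, and every control $u^*$ with $J(u^*)=S(0,x^0)$ is optimal.*

**Proof.** This is the usual verification argument. Let $\zeta_0,\dots,\zeta_n$ be independent random variables with a fixed smooth density supported in $(0,1)$, and let $\zeta=(\zeta_1,\dots,\zeta_n)$. For $0<\varepsilon<1$ define the smoothing

$$f^\varepsilon(t,x)=\mathbf E\,f\big(t+\varepsilon\zeta_0,\,(1-\varepsilon)x+\varepsilon\zeta\big). \tag{6}$$

Jensen's inequality and the Lipschitz properties of $\mathcal H$ give

$$\partial_tS^\varepsilon-rS^\varepsilon+\mathcal H(t,x,\nabla S^\varepsilon)\le \mathrm{const}\cdot\varepsilon\quad\text{on }[0,\infty)\times X. \tag{7}$$

Multiply by $e^{-rt}$, integrate along the trajectory and let $\varepsilon\to0$. Since $S^\varepsilon\to S$ pointwise, (5) is nonincreasing. The other claims follow as $t\to\infty$. Q.E.D.

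## 3 Necessity of the separable condition without concavity of the Hamiltonian

Vectors are ordered componentwise, and $x\vee y$, $x\wedge y$ denote the componentwise maximum and minimum. A function has *increasing differences* in two of its scalar arguments if its mixed second differences in them are nonnegative. A function $f$ on a box is *supermodular* if $f(x)+f(y)\le f(x\vee y)+f(x\wedge y)$, which is equivalent to increasing differences in every pair of distinct arguments. We write $p_I=(p_i)_{i\in I}$.

**Definition 2.** Problem (1), (2) is *complementary* if there is a set $I\subset\{1,\dots,n\}$ such that the following holds for $t\ge0$, $x\in X$ and $p_I\ge0$.

**(C1)** $\mathcal H(t,x,p)=\sum_{i\notin I}h_i(t,x_i,p_i)+G(t,x,p_I)$.

**(C2)** $G$ has increasing differences in each pair $(x_i,x_j)$, $(x_i,p_j)$, $(p_i,p_j)$ of its arguments with $i\ne j$.

**(C3)** For $i\in I$, the function $G$ is convex in $x_i$, and it is nondecreasing in $x_i$ when $p_i=0$.

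A *monotone curve* is a nondecreasing Lipschitz map $\gamma:[0,1]\to X$ from $0$ to $\mathbf 1=(1,\dots,1)$. Every point of $X$ lies on one.

**Theorem 2.** *Let (A1), (A2) hold and let the problem be complementary. Then for every monotone curve there is a separable certificate which is exact at all points of the curve. In particular, a control $u^*$ is optimal if and only if $J(u^*)=S(0,x^0)$ for some separable certificate $S$.*

Some comments are in order before the proof. The extreme choices of $I$ cover the following two types of problems, and intermediate choices allow mixtures.

*Linked payoffs* ($I=\emptyset$). Let $U=\prod U_i$, $g_i=g_i(t,x_i,u_i)$ and $g_0=W(t,x)+\sum\ell_i(t,x_i,u_i)$, with $W$ supermodular in $x$. Beyond (A1), (A2), nothing is required of $g_i$, of $\ell_i$, or of the curvature of $W$ in each single variable. Convex-concave production functions are thus allowed.

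*Spillovers in the dynamics* ($I=\{1,\dots,n\}$). Let $U$ be a box, $g=f(t,x)+Bu$ and $g_0=W(t,x)-\sum c_k(t,u_k)$, where $B$ has nonnegative entries. It suffices that $W$ is nondecreasing, that $\partial f_i/\partial x_j\ge0$ for $i\ne j$, and that all second $x$-derivatives of $W$ and of the $f_i$ are nonnegative.

The value function itself is usually not separable. The certificate lies above it and touches it along the optimal trajectories issuing from the given curve.

We need four lemmas, in which the problem is assumed complementary. We say that a pair $(\xi^+,\xi^-)\in X^2$ *dominates* a pair $z^+\ge z^-$ in $X$ if $\xi_i^\pm=z_i^\pm$ for $i\notin I$, and

$$\xi_i^+\ge z_i^+,\qquad \xi_i^++\xi_i^-\ge z_i^++z_i^-\qquad\text{for }i\in I. \tag{8}$$

**Lemma 1.** *Fix $t$ and omit it. Let $z^+\ge z^-$ be points of $X$ and let $p_I^+\ge p_I^-\ge0$.*

*(a) If for each $i$ the pairs $(x_i,q_i)$, $(y_i,q_i')$ equal $(z_i^+,p_i^+)$, $(z_i^-,p_i^-)$ in some order, then*
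$$\mathcal H(x,q)+\mathcal H(y,q')\le \mathcal H(z^+,p^+)+\mathcal H(z^-,p^-).$$

*(b) Let $(\xi^+,\xi^-)$ dominate $(z^+,z^-)$. Suppose that the first relation in (8) is an equality whenever $p_i^+>p_i^-$, and the second whenever $p_i^->0$. Then*
$$\mathcal H(z^+,p^+)+\mathcal H(z^-,p^-)\le \mathcal H(\xi^+,p^+)+\mathcal H(\xi^-,p^-).$$

**Proof.** The terms $h_i$ cancel in both inequalities. For nonnegative increments $a,b$ of $w=(x,p_I)$, the expression

$$G(w+a+b)-G(w+a)-G(w+b)+G(w) \tag{9}$$

telescopes into second differences, each involving one coordinate of $a$ and one of $b$. In (a) take $w=(z^-,p^-_I)$, $w+a=(x,q_I)$ and $w+b=(y,q'_I)$. The increments involve disjoint sets of indices, so (9) is nonnegative by (C2).

In (b) put $\alpha=(z^--\xi^-)_+$, so that $z^++\alpha\le\xi^+$ and $z^--\alpha\le \xi^-$. If $\alpha_i>0$, then $i\in I$ and $p_i^+=p_i^-$. Take $w=(z^--\alpha,p^-_I)$, $a=(\alpha,0)$ and $b=(z^+-z^-+\alpha,\,p^+_I-p^-_I)$. No pair $(x_i,p_i)$ occurs in the telescoping, and a pair $(x_i,x_i)$ occurs only for $i\in I$. Hence (C2) and (C3) give

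$$\mathcal H(z^+,p^+)+\mathcal H(z^-,p^-)\le\mathcal H(z^++\alpha,p^+)+\mathcal H(z^--\alpha,p^-).$$

If $\xi_i^+>z_i^++\alpha_i$, both relations (8) are strict, so $p_i^+=0$. If $\xi_i^->z_i^--\alpha_i$, then $\xi_i^->z_i^-$ and the second relation is strict, so $p_i^-=0$. By (C3), raising $z^\pm\pm\alpha$ to $\xi^\pm$ does not decrease the right-hand side. Q.E.D.

The next lemma is proved by multiplication of variables, as in the comparison and convexity arguments for viscosity solutions [20, 21].

**Lemma 2.** *The function $V(t,\cdot)$ is supermodular. For $i\in I$ it is convex and nondecreasing in $x_i$.*

**Proof.** Write $z^+=x\vee y$, $z^-=x\wedge y$ and

$$\Delta=V(t,x)+V(t,y)-V(t,\xi^+)-V(t,\xi^-).$$

It suffices to show that $\Delta\le0$ whenever $(\xi^+,\xi^-)$ dominates $(z^+,z^-)$. Indeed, $\xi^\pm=z^\pm$ gives supermodularity. For $y=x$ and $s>0$, the choice $\xi^\pm=x\pm se_i$ gives convexity, and $\xi^+=x+se_i$, $\xi^-=x$ gives monotonicity.

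Suppose that $\Delta\ge 3d>0$ for such a quadruple at a time $t_0$. Choose $\kappa\in(0,rd)$ with $\kappa t_0\le d$. Define

$$2\pi=\sum_{i\notin I}\big[(z_i^+-\xi_i^+)^2+(z_i^--\xi_i^-)^2\big]+\sum_{i\in I}\big[(z_i^+-\xi_i^+)_+^2+(z_i^++z_i^--\xi_i^+-\xi_i^-)_+^2\big].$$

For $\omega>0$ the function $\Psi=\Delta-\omega\pi-\kappa t$ attains a maximum $M_\omega\ge2d$ on $[0,\infty)\times X^4$. The numbers $M_\omega$ are nonincreasing in $\omega$. At a maximizer we therefore have $\Delta\ge 2d$ and

$$\omega\pi\le2(M_{\omega/2}-M_\omega)\to0\qquad(\omega\to\infty). \tag{10}$$

Fix a maximizer $(t,x,y,\xi^+,\xi^-)$ and put $p^\pm=\omega\,\partial\pi/\partial z^\pm=-\omega\,\partial\pi/\partial\xi^\pm$. Then $|p^\pm|=O(\omega\sqrt\pi)$, and for $i\in I$

$$p_i^-=\omega(z_i^++z_i^--\xi_i^+-\xi_i^-)_+,\qquad p_i^+-p_i^-=\omega(z_i^+-\xi_i^+)_+ .$$

On $[t,t+h]$ let $x$ and $y$ follow controls that are $h^2$-optimal in the dynamic programming principle. Let $\xi^\pm$ follow constant controls maximizing $H(t,\xi^\pm,\cdot,p^\pm)$. Along the first two trajectories the increment of $V$ is at least $rhV-\int g_0\,ds-O(h^2)$. Along the last two it is at most $rhV-\int g_0\,ds+O(h^2)$.

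For some sequence $h\to0$ the set $E=\{i:x_i(t+h)\ge y_i(t+h)\}$ is constant. At both times $t$ and $t+h$ we then have $z_i^+=x_i$ for $i\in E$ and $z_i^+=y_i$ for $i\notin E$. Put $(q_i,q_i')=(p_i^+,p_i^-)$ for $i\in E$ and $(q_i,q_i')=(p_i^-,p_i^+)$ otherwise. The increment of $\omega\pi$ equals

$$\int_t^{t+h}\big[\langle q,\dot x\rangle+\langle q',\dot y\rangle-\langle p^+,\dot\xi^+\rangle-\langle p^-,\dot\xi^-\rangle\big]ds+O(h^2).$$

The increment of $\Psi$ is nonpositive. Dividing by $h$, passing to the limit and using Lemma 1(a), we get

$$r\Delta-\kappa\le\mathcal H(z^+,p^+)+\mathcal H(z^-,p^-)-\mathcal H(\xi^+,p^+)-\mathcal H(\xi^-,p^-). \tag{11}$$

Now we correct $\xi^\pm$. For $i\notin I$ put $\tilde\xi_i^\pm=z_i^\pm$. For $i\in I$ put $\tilde\xi_i^+=\max(\xi_i^+,z_i^+)$, and

$$\tilde\xi_i^-=z_i^++z_i^--\tilde\xi_i^+\ \text{ if }p_i^->0,\qquad \tilde\xi_i^-=\xi_i^-\ \text{ if }p_i^-=0.$$

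In the first case $\min(\xi_i^-,z_i^-)\le\tilde\xi_i^-\le z_i^-$, so $\tilde\xi^\pm\in X$. The pair $\tilde\xi^\pm$ satisfies the hypotheses of Lemma 1(b), and $|\tilde\xi^\pm-\xi^\pm|=O(\sqrt\pi)$. Hence the right-hand side of (11) is at most $O(\sqrt\pi+\omega\pi)$, which tends to zero by (10). The left-hand side is at least $rd$, a contradiction. Q.E.D.

The following is the continuous form of Edmonds' greedy construction [12, 13].

**Lemma 3.** *Let $\Phi\in C^1(X)$ be supermodular and let $\gamma$ be a monotone curve. Put $\theta_i(s)=\min\{\theta:\gamma_i(\theta)= s\}$ and*

$$\Phi_\gamma(x)=\Phi(0)+\sum_i\int_0^{x_i}\partial_i\Phi\big(\gamma(\theta_i(s))\big)\,ds .$$

*Then $\Phi_\gamma\ge\Phi$, with equality on $\gamma$. If all $\gamma_i$ are strictly increasing, then $\Phi_\gamma\in C^1$ and $\nabla\Phi_\gamma=\nabla\Phi$ on $\gamma$.*

**Proof.** Integration along the path $\gamma(\theta)\wedge x$ gives

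$$\Phi(x)=\Phi(0)+\sum_i\int_{\{\gamma_i<x_i\}}\partial_i\Phi(\gamma\wedge x)\,\dot\gamma_i\,d\theta .$$

By a change of variables, $\Phi_\gamma(x)$ is the same expression with $\partial_i\Phi(\gamma)$ in the integrand. Where $\gamma_i<x_i$, the points $\gamma\wedge x\le\gamma$ have the same $i$-th coordinate, so $\partial_i\Phi(\gamma\wedge x)\le\partial_i\Phi(\gamma)$. If $x$ lies on the curve, the two points coincide there. The last claim is clear from the definition. Q.E.D.

We shall also use the inequality of Lorentz [11], in the form proved in [13]. If $F$ is continuous and supermodular on $X$, and $\gamma_1,\dots,\gamma_n$ are the quantile functions of the marginals of a probability measure $\mu$ on $X$, then

$$\int_XF\,d\mu\le\int_0^1F(\gamma(\theta))\,d\theta. \tag{12}$$

From now on $C$ denotes constants bounded by a polynomial in $n$, $L$, $r$, $1/r$ and $1/(r+\delta)$. Let $\Lambda$ be such a constant bounding $|V|$ and the Lipschitz constant of $V$. Let $\mathcal S$ be the set of separable Lipschitz functions $S=\sum S_i(x_i)$ on $X$ with $|S(0)|\le(n+1)\Lambda$ and $|S_i'|\le\Lambda$, such that $S_i$ is convex and nondecreasing for $i\in I$. Lemma 1(a), applied with $p^\pm=\nabla S(z^\pm)$, shows that

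$$x\mapsto\mathcal H(t,x,\nabla S(x))\ \text{ is supermodular for every }S\in\mathcal S \tag{13}$$

on the product set where the derivatives exist.

Let $1/\varepsilon\ge2$ be an integer and put

$$h=\varepsilon^2,\qquad m=\varepsilon^{-3},\qquad N=\lceil 1/(r\varepsilon h)\rceil,\qquad t_k=kh .$$

Divide $X$ into $m^n$ equal cubic cells. Let $\mathcal S_m$ consist of the functions in $\mathcal S$ that are affine on each cell. It is a compact convex polytope in a space of dimension $nm+1$. For $S^0,\dots,S^N\in\mathcal S$ and $0\le k<N$ define

$$R_k(x)=\frac{S^{k+1}(x)-S^k(x)}h-rS^{k+1}(x)+\mathcal H\big(t_k,x,\nabla S^{k+1}(x)\big). \tag{14}$$

**Lemma 4.** *For every monotone curve $\gamma$ there are $S^0,\dots,S^N\in\mathcal S_m$ such that $S^0\le V(0,\cdot)+C\varepsilon$ on $\gamma$, and $R_k(c)\le C\varepsilon$ for all $k<N$ and all cell centres $c$.*

**Proof.** Let $\Phi^k=V^\varepsilon(t_k,\cdot)$, with the smoothing (6). The function $V^\varepsilon$ satisfies (7), and its second derivatives are bounded by $C/\varepsilon$. Since $h/\varepsilon=\varepsilon$,

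$$\frac{\Phi^{k+1}-\Phi^k}h-r\Phi^{k+1}+\mathcal H(t_k,x,\nabla\Phi^{k+1})\le C\varepsilon\quad\text{on }X. \tag{15}$$

Each $\Phi^k$ inherits the properties in Lemma 2. In particular, for $i\in I$ the derivative $\partial_i\Phi^k$ is nonnegative and nondecreasing in all variables. Thus every majorant of $\Phi^k$ given by Lemma 3 belongs to $\mathcal S$.

Put $\tilde S^0=(\Phi^0)_\gamma$ and let $S^0\in\mathcal S_m$ be its interpolant at the grid points. This gives the first claim.

The numbers $R_k(c)$ are continuous convex functions of $(S^1,\dots,S^N)\in\mathcal S_m^N$. By the minimax theorem it suffices to find, for every probability vector $(w_{k,c})$, functions $S^1,\dots,S^N$ with

$$\sum_{k,c}w_{k,c}R_k(c)\le C\varepsilon. \tag{16}$$

By continuity we may assume that all $w_{k,c}$ are positive.

Let $\mu_k$ be the probability measure which is uniform on each cell and gives it mass proportional to $w_{k,c}$. The quantile functions of its marginals form a monotone curve $\gamma^k$ with strictly increasing components. Put $\tilde S^{k+1}=(\Phi^{k+1})_{\gamma^k}$, and let $\tilde R_k$ be the corresponding expression (14). It is continuous, and it is supermodular by (13). On the curve $\gamma^k$, Lemma 3 gives

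$$\tilde S^{k+1}=\Phi^{k+1},\qquad\nabla\tilde S^{k+1}=\nabla\Phi^{k+1},\qquad\tilde S^k\ge\Phi^k .$$

Hence $\tilde R_k\le C\varepsilon$ on $\gamma^k$ by (15). Inequality (12) yields $\int\tilde R_k\,d\mu_k\le C\varepsilon$.

Let $S^k\in\mathcal S_m$ interpolate $\tilde S^k$. Then $|S^k-\tilde S^k|\le C/m$, and on each cell $\nabla S^k$ is the average of $\nabla\tilde S^k$. By convexity of $\mathcal H$ in $p$, the number $R_k(c)$ exceeds the cell average of $\tilde R_k$ by at most $C/(mh)=C\varepsilon$. This proves (16). Q.E.D.

**Proof of Theorem 2.** Take the functions of Lemma 4. On $[0,t_N]$ let $\hat S_\varepsilon$ interpolate them linearly in time, and let $\bar S_\varepsilon(t,\cdot)=S^{k+1}$ for $t_k<t\le t_{k+1}$. Inside a cell, $R_k$ varies by at most $C/(mh)$. Therefore

$$\partial_t\hat S_\varepsilon-r\bar S_\varepsilon+\mathcal H(t,x,\nabla\bar S_\varepsilon)\le C\varepsilon\quad\text{a.e.} \tag{17}$$

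In particular, $\hat S_\varepsilon-Ct$ is nonincreasing in $t$. The functions $\hat S_\varepsilon$ are uniformly bounded and uniformly Lipschitz in $x$, and $t_N\to\infty$ as $\varepsilon\to0$. By Helly's theorem and a diagonal argument, a subsequence converges at every $(t,x)$ to a function $S$ with $S(t,\cdot)\in\mathcal S$.

The variation of $\hat S_\varepsilon(\cdot,x)$ on $[0,T]$ is at most $C(1+T)$, so $\int_0^T|\hat S_\varepsilon-\bar S_\varepsilon|\,dt\le Ch(1+T)$. Thus $\bar S_\varepsilon\to S$ in $L^1_{\rm loc}$, and $\nabla\bar S_\varepsilon\to\nabla S$ weakly in $L^2_{\rm loc}$. Test (17) with a nonnegative test function. The term with $\mathcal H$ is convex in the gradient, hence weakly lower semicontinuous, and we obtain (3).

Finally, replace $S(t,x)$ by its right limit in $t$. Since $S-Ct$ is nonincreasing, this changes $S$ at only countably many times and does not increase $S(0,\cdot)$. We obtain a separable certificate with $S(0,\cdot)\le V(0,\cdot)$ on $\gamma$. Theorem 1 gives the opposite inequality, and also the sufficiency in the last claim. Q.E.D.

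**Remark 1.** The same argument covers Arrow's case. Suppose, instead of complementarity, that $V(t,\cdot)$ and all $\mathcal H(t,\cdot,p)$ are concave, and take $I=\emptyset$ in the definition of $\mathcal S$. Let $\tilde S^0$ be the tangent plane of $\Phi^0$ at $x^0$, and $\tilde S^{k+1}$ that of $\Phi^{k+1}$ at the barycentre of $\mu_k$. Then $\tilde R_k$ is concave, and Jensen's inequality replaces (12). We obtain a separable certificate exact at $x^0$.

For steady states the time variable can be eliminated as well.

**Corollary 1.** *Under the assumptions of Theorem 2, let the problem be autonomous and let $g(x^*,u^*)=0$. The constant control $u^*$ is optimal from $x^*$ if and only if there is a Lipschitz function $S(x)=\sum S_i(x_i)$ with*

$$rS(x)\ge\mathcal H(x,\nabla S(x))\ \text{ a.e.},\qquad rS(x^*)=g_0(x^*,u^*).$$

**Proof.** Sufficiency is Theorem 1. Conversely, take a certificate $S$ exact at $x^*$. The function (5) is constant along the optimal trajectory, so $rS(t,x^*)=g_0(x^*,u^*)$ for all $t$. By Jensen's inequality, the average of $S$ over $0\le t\le T$ satisfies the stationary inequality up to $2\sup|S|/T$. Let $T\to\infty$ along a uniformly convergent subsequence, and use lower semicontinuity as above. Q.E.D.

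## 4 Computing a globally optimal control

In this section an *oracle call* means an evaluation of $g_0$ and $g$, or a maximization of $H(t,x,\cdot,p)$ over $U$ at one point $(t,x,p)$. Arithmetic operations are performed on real numbers, and $L$, $r$, $\delta$, $I$ are given.

**Theorem 3.** *Let (A1), (A2) hold and let the problem be complementary. One can compute $V(0,x^0)$ within $\varepsilon$, and a piecewise constant control with $J(u)\ge V(0,x^0)-\varepsilon$, by a number of oracle calls and arithmetic operations polynomial in $n$, $1/\varepsilon$, $L$, $r$, $1/r$ and $1/(r+\delta)$.*

**Proof.** It suffices to achieve accuracy $C\varepsilon$. We keep the notation of Section 3 and assume $hL\le1$.

*The value.* For $(S^0,\dots,S^N)\in\mathcal S_m^{N+1}$ put

$$\rho=\max_{k,c}R_k(c)_+,\qquad F=S^0(x^0)+(1+1/r)\rho .$$

Lemma 4 gives $\min F\le V(0,x^0)+C\varepsilon$.

For the opposite bound, smooth each $S^k$ in $x$ as in (6), and call the result $\check S^k$. These functions have second derivatives bounded by $C/\varepsilon$, and their expression (14) is at most $\rho+C\varepsilon$ everywhere. Taylor's formula gives, along any trajectory,

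$$\int_{t_k}^{t_{k+1}}e^{-r(t-t_k)}g_0\,dt+e^{-rh}\check S^{k+1}(x(t_{k+1}))\le\check S^k(x(t_k))+h(\rho+C\varepsilon).$$

Multiply by $e^{-rt_k}$ and sum. Since $\sum he^{-rt_k}\le1+1/r$ and $e^{-rt_N}\le\varepsilon$, we get $V(0,x^0)\le F+C\varepsilon$.

It remains to minimize the convex function $F$. Its number of variables, its Lipschitz constant and the diameter of its domain are polynomially bounded. By (13), each $R_k$ is supermodular on the set of cell centres, a product of $n$ chains of length $m$. Such a function can be maximized exactly with a number of evaluations and operations polynomial in $nm$ ([14]; see [13] for products of chains).

A maximizing pair $(k,c)$ yields a subgradient of $F$, because $g(t_k,c,u)$ is a subgradient of $\mathcal H$ in $p$ at a maximizing $u$. With the values $S^k(0)$ and the slopes as coordinates, projection onto the domain is an isotonic regression with bounds. The projected subgradient method therefore finds $\min F$ within $\varepsilon$ at polynomial cost. The same applies to any $V(t,y)$.

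*The control.* We use proximal aiming [22]. Put

$$Z(t,x)=\max_{y\in X}\Big\{V(t,y)-\frac{|x-y|^2}{2\varepsilon}\Big\}\ \ge\ V(t,x).$$

The function in braces is Lipschitz, and supermodular in $y$ by Lemma 2. On a polynomially fine grid it can be maximized within $h\varepsilon$ by the projected subgradient method of [13]. That method uses only differences of function values along monotone grid paths, and returns the best point visited. An error $\tau$ in the values therefore adds at most a polynomial multiple of $\tau$ to its error bound, so the approximate values from the first part suffice.

Start at $x_0=x^0$. Given $x_k$, find such an approximate maximizer $y$ for $Z(t_k,x_k)$ and put $p=(y-x_k)/\varepsilon$. Since $V$ is Lipschitz, $|p|\le C$. Let $u_k$ maximize $H(t_k,x_k,\cdot,p)$, and put $x_{k+1}=x_k+hg(t_k,x_k,u_k)$. This point lies in $X$ by (A1).

Let an $h^2$-optimal control $v$ steer $y$ to $y'$ on $[t_k,t_{k+1}]$. Then

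$$V(t_k,y)\le\int_{t_k}^{t_{k+1}} g_0(t_k,y,v)\,dt+e^{-rh}V(t_{k+1},y')+Ch^2,$$

$$\frac{|x_{k+1}-y'|^2}{2\varepsilon}\le\frac{|x_k-y|^2}{2\varepsilon}+\int_{t_k}^{t_{k+1}}\langle p,\,g(t_k,y,v)-g(t_k,x_k,u_k)\rangle\,dt+Ch\varepsilon .$$

Add these inequalities and use $H(t_k,y,v,p)\le H(t_k,x_k,u_k,p)+C\varepsilon$. We obtain

$$Z(t_k,x_k)\le hg_0(t_k,x_k,u_k)+e^{-rh}Z(t_{k+1},x_{k+1})+Ch\varepsilon .$$

Let $u=u_k$ on $[t_k,t_{k+1})$, continued by a constant after $t_N$. Its payoff $J_k(x)$ from $(t_k,x)$, discounted to $t_k$, is $C$-Lipschitz in $x$ by (A2). Hence

$$J_k(x_k)\ge hg_0(t_k,x_k,u_k)+e^{-rh}J_{k+1}(x_{k+1})-Ch^2 .$$

Subtracting and iterating gives $V(0,x^0)\le Z(0,x^0)\le J(u)+C\varepsilon$. Q.E.D.

## 5 A converse: concavity or complementarity

We now ask which other interactions between the state variables admit separable certificates. Fix $r>0$ and $W\in C^2(\mathbf R^n)$. Call $W$ *indecomposable* if the graph joining $i\ne j$ whenever $W_{ij}=\partial_i\partial_jW\not\equiv0$ is connected. Otherwise $W$ is a sum of functions of disjoint groups of variables, which can be treated one at a time.

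Let $\mathcal P(W)$ be the class of problems satisfying (A1), (A2) with $U=[0,1]^n$ and

$$g_0=W\big(a(t)+D(t)x\big)+\sum_i\ell_i(t,x_i,u_i),\qquad g_i=g_i(t,x_i,u_i).$$

Here $a$ and $D$ are bounded and Lipschitz, $D(t)$ is diagonal and nonnegative, $g_i$ is affine in $(x_i,u_i)$, and $\ell_i$ is concave in $(x_i,u_i)$. Thus each subsystem is concave, and the subsystems interact only through $W$.

**Theorem 4.** *For indecomposable $W\in C^2(\mathbf R^n)$ the following are equivalent.*

*(a) For every problem in $\mathcal P(W)$ and every $x^0\in X$ there is a separable certificate exact at $x^0$.*

*(b) Either $W$ is concave, or there are signs $\sigma_i=\pm1$ with $\sigma_i\sigma_jW_{ij}\ge0$ on $\mathbf R^n$ for all $i\ne j$.*

**Proof.** If $W$ is concave, then $H$ is concave in $(x,u)$ and $V(t,\cdot)$ is concave, so Remark 1 applies. In the other case of (b), replace $x_i$ by $1-x_i$ when $\sigma_i=-1$ and apply Theorem 2 with $I=\emptyset$.

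Now let (b) fail. We construct a problem with two optimal solutions that no separable function can certify together.

*Step 1: a matrix.* We find points $z^1,\dots,z^K$ and nonnegative diagonal matrices $D_1,\dots,D_K$ with the following properties. The matrix

$$Q=\sum_{k=1}^KD_kW''(z^k)D_k$$

has a simple largest eigenvalue $\lambda>0$, whose eigenvector $v$ has no zero component. Moreover, $D_K$ has exactly two nonzero entries, at places $i,j$ with $v_iv_jW_{ij}(z^K)<0$.

Choose $z^1$ such that $W''(z^1)$ has a positive eigenvalue. Let $E$ be a minimal index set whose principal submatrix has one, and let $D_1$ be the coordinate projection onto $E$. By minimality, an eigenvector for a positive eigenvalue cannot vanish at any index in $E$. So the largest eigenvalue of $D_1W''(z^1)D_1$ is simple, and its eigenvector has support $E$.

If $E\neq\{1,\dots,n\}$, there are $i\in E$, $j\notin E$ and $z$ with $W_{ij}(z)\ne0$. Add the term $\tau\Pi W''(z)\Pi$, where $\Pi$ projects onto the coordinates $i,j$ and $\tau>0$ is small. The largest eigenvalue stays simple and positive, and its eigenvector stays nonzero on $E$. The $j$-th eigenvalue equation reads

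$$(\lambda-\tau W_{jj}(z))v_j=\tau W_{ij}(z)v_i ,$$

so the support is now $E\cup\{j\}$. Repeat until the support is full, and put $\sigma_i=\operatorname{sign}v_i$, normalized by $\sigma_1=1$.

Since (b) fails, there are $i\ne j$ and $z^K$ with $\sigma_i\sigma_jW_{ij}(z^K)<0$. Add a last term of the same kind, so small that the eigenvalue stays simple and positive and the signs of $v$ do not change.

*Step 2: the problem.* Let $x^0=\frac12\mathbf 1$ and $g=b(t)(u-x)$, where $b\ge0$ is Lipschitz, supported in $[0,1]$, and $\int b\,dt=\ln2$. For $t\ge1$ the state is constant, and $s=4x-2\cdot\mathbf 1$ can be steered to any point of $[-1,1]^n$ and to no other.

Choose Lipschitz functions $\varphi_k\ge0$ supported in $[2k-1,2k]$ with $\int e^{-rt}\varphi_k^2\,dt=1$. Let $z(t)$ be bounded and Lipschitz, equal to $z^k$ on $[2k-1,2k]$. Put $A(t)=\sum_k\varphi_k(t)D_k\operatorname{diag}(|v_l|)$. For parameters $\eta>0$ and $\chi$ define

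$$g_0=W(z+\eta As)-\eta\langle\nabla W(z),As\rangle-\eta^2\varphi_1^2\Big(\frac\lambda4\sum_lv_l^2s_l^2-\chi s_1\Big).$$

This problem belongs to $\mathcal P(W)$. With $y_l=|v_l|s_l$, Taylor's formula gives

$$J=\mathrm{const}+\eta^2\big[F(s)+\chi s_1+o(1)\big],\qquad F(s)=\tfrac12\langle y,(Q-\lambda)y\rangle+\tfrac\lambda4|y|^2 .$$

The term $o(1)$ does not depend on $\chi$ and tends to zero uniformly in $s$ as $\eta\to0$. On the cube, $F$ is maximal exactly at $s=\pm\sigma$.

Let $Y_\pm=\{s\in[-1,1]^n:\pm\sigma_ls_l\ge\frac12\text{ for all }l\}$. Choose $\chi_0>0$ such that $F\le\max F-4\chi_0$ outside $Y_+\cup Y_-$. Take $\eta$ so small that $|o(1)|<\chi_0/2$, and that $\sigma_i\sigma_jW_{ij}<0$ at all points $z^K+\eta A(t)s$.

For $|\chi|\le\chi_0$ all maximizers lie in $Y_+\cup Y_-$. The maximum over $Y_+$ is the larger one at $\chi=\chi_0$, and the maximum over $Y_-$ is the larger one at $\chi=-\chi_0$. By continuity, for some $\chi$ there are two optimal solutions, with final states $x^\pm$ corresponding to points $s^\pm\in Y_\pm$.

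*Step 3: no certificate.* Suppose that a separable certificate $S$ is exact at $x^0$. Put $t'=2K-1$, $t''=2K$ and $f(x)=\int_{t'}^{t''}e^{-rt}g_0(t,x)\,dt$. Theorem 1, applied to constant trajectories, gives

$$f(x)\le e^{-rt'}S(t',x)-e^{-rt''}S(t'',x)\qquad(x\in X).$$

Equality holds at $x^\pm$, because (5) is constant along optimal trajectories. Let $x',x''$ arise from $x^+,x^-$ by exchanging their $i$-th coordinates. The right-hand side is separable, so

$$f(x^+)+f(x^-)-f(x')-f(x'')\ge0 .$$

On $[t',t'']$, however, $g_0$ depends only on $x_i$ and $x_j$. The last expression is therefore a positive multiple of $(s_i^+-s_i^-)(s_j^+-s_j^-)$ times an average of $W_{ij}$ near $z^K$. Since $s^+-s^-$ has the signs $\sigma$, it is negative. This is a contradiction. Q.E.D.

## 6 An application to a Stackelberg game with many capital goods

We extend the Producer-Developer game of [5] to $n$ capital goods. In contrast to [5], investments are bounded. The leader, Producer, solves

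$$\max_{0\le u_i\le\bar u_i}\int_0^\infty e^{-rt}\Big[\langle P,K\rangle-\sum_ic_iu_i^2\Big]dt,\qquad\dot K=AK+u,\quad K(0)=K^0\in X.$$

Here $c_i>0$, and $P_i$ is the productivity of $K_i$ net of its user cost, so it may have either sign. The off-diagonal entries of $A$ are nonnegative and describe spillovers. We assume $\sum_jA_{ij}+\bar u_i\le0$. Then $X$ is invariant and $e^{At}$ is nonexpansive in the maximum norm, so (A2) holds.

The follower, Developer, chooses $v=\dot P\in\mathbf R^n$, with $P(0)=P^0$, to maximize

$$\int_0^\infty e^{-rt}\sum_i\Big[v_i\sum_j\gamma_{ij}\dot K_j-d_iv_i^2\Big]dt,\qquad\gamma_{ij}\ge0,\quad d_i>0.$$

Pointwise maximization gives $P=q+BK$, where $B_{ij}=\gamma_{ij}/(2d_i)$ and $q=P^0-BK^0$. Producer's integrand becomes

$$\langle K,BK\rangle+\langle q,K\rangle-\sum_ic_iu_i^2 .$$

The controls form a weakly compact set in the weighted space $L_2$, and the objective is weakly upper semicontinuous on it. So an optimal control, and hence a Stackelberg equilibrium, exists.

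Put $\nu=(r-A^\top)^{-1}q$. Integration by parts shows that replacing $\langle q,K\rangle$ by $\langle\nu,u\rangle$ lowers the objective by the constant $\langle\nu,K^0\rangle$. Certificates change by the separable function $\langle\nu,K\rangle$. After this replacement

$$\mathcal H=\langle K,BK\rangle+\langle p,AK\rangle+\sum_i\max_{0\le u_i\le\bar u_i}\big[(p_i+\nu_i)u_i-c_iu_i^2\big],$$

which satisfies (C1)-(C3) with $I=\{1,\dots,n\}$. Thus, *for all weights $\gamma_{ij}\ge0$*, the equilibria are characterized by Theorem 2, and an $\varepsilon$-optimal strategy of the leader can be computed as in Theorem 3.

In some cases the certificate is explicit. Let $A=-\delta\,\mathrm{Id}$ and $\bar u_i=\delta>0$. Suppose that $\beta_i=\frac12\sum_j(B_{ij}+B_{ji})>0$, and put

$$\rho_i=\frac{2\beta_i\delta}{(r+\delta)(r+2\delta)},\qquad\kappa_i=\frac{\delta}{r\rho_i}\Big(c_i\delta-\rho_i-\frac{q_i}{r+\delta}\Big).$$

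Assume that the increasing returns are strong, in the sense that

$$c_i\delta\le\rho_i\min(\kappa_i,1-\kappa_i),\qquad i=1,\dots,n. \tag{18}$$

For the original integrand define

$$S_i(K_i)=\frac{\beta_iK_i^2}{r+2\delta}+\frac{q_iK_i}{r+\delta}+\rho_i(K_i-\kappa_i)_+ .$$

This function is convex. Its one-sided derivatives at $\kappa_i$ are $c_i\delta-(1-\kappa_i)\rho_i\le0$ and $c_i\delta+\kappa_i\rho_i\ge2c_i\delta$. The maximizing investment is therefore $0$ for $K_i<\kappa_i$ and $\delta$ for $K_i>\kappa_i$. Substitution gives

$$rS_i=\beta_iK_i^2+q_iK_i+\max_{0\le u_i\le\delta}\big[S_i'\,(u_i-\delta K_i)-c_iu_i^2\big]\qquad(K_i\ne\kappa_i).$$

Moreover, $\langle K,BK\rangle\le\sum\beta_iK_i^2$, with equality on the diagonal. Hence $S=\sum S_i$ is a separable certificate.

Let $K^0=\theta\mathbf 1$ with $0<\theta<1$. Both constant controls $u=0$ and $u=\delta\mathbf 1$ keep the state on the diagonal. By Theorem 1, full investment is globally optimal if $\theta\ge\max\kappa_i$, and zero investment is globally optimal if $\theta\le\min\kappa_i$. If all $\kappa_i$ equal $\theta$, both are optimal, and $K^0$ is a Skiba point.

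No function $\lambda(t)$ satisfies (4) for these solutions, since they stay in the interior of $X$ and the Hamiltonian is strictly convex along the diagonal. They also lie outside the parameter range of [5]. For $n=1$ that paper requires $\gamma\le4cd\delta r$, whereas (18) implies $\gamma\ge2cd(r+\delta)(r+2\delta)$.
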